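\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}\newcommand{\cE}{\mathcal E}\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}\newcommand{\EE}{\mathbb E}
\newcommand{\mO}{\mathbb O}\newcommand{\mZ}{\mathbb Z}\newcommand{\mB}{\mathbb B}
\newcommand{\mD}{\mathbb D}\newcommand{\mM}{\mathbb M}\newcommand{\mV}{\mathbb V}
\newcommand{\mF}{\mathbb F}\newcommand{\mS}{\mathbb S}
\newcommand{\ds}{d_{\rm s}}\newcommand{\dob}{d_{\rm o}}
\newcommand{\ud}{\,\mathrm d}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
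\DeclareMathOperator{\conh}{conh}\DeclareMathOperator{\linspan}{linspan}

\begin{document}

\title{Learning Linear POMDPs without Value Functions:\\
A Short Proof of the Sample Efficiency of OP-TENET}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Yang, and Wang (2022) proved that their algorithm OP-TENET finds an $\epsilon$-optimal policy from $\widetilde O(1/\epsilon^2)$ episodes in partially observed Markov decision processes (POMDPs) with a linear structure, where the state and observation spaces may be infinite. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. Our bound implies theirs, constants included, and allows a confidence level half as large.

The proof has three ingredients: (i) a forward recursion, which does not amplify the difference of two trajectory laws once the last observation is decoded into a state, (ii) the commutation of two operators acting on different coordinates, which ties the one-step error to the loss of the algorithm, and (iii) the scalar Azuma--Hoeffding inequality. It needs no value functions, Bellman recursion, or Hilbert space arguments.
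\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment may need exponentially many episodes to learn a good policy. The problem becomes tractable when the distribution of the observation determines that of the state in a stable way. \citet{jin2020} showed this for finite POMDPs. \citet{cai2022} extended it to infinite state and observation spaces with a linear structure. Their algorithm, OP-TENET, tests each candidate model on triples of consecutive observations and plans optimistically among the models that pass.

The difficulty in analyzing OP-TENET is that the test sees three observations, while a policy depends on the whole history. The original proof bridges this gap with value functions generated by a signed, finite-memory Bellman operator. It shows that this operator agrees with the usual one in conditional expectation, derives a closed form for the value functions in order to bound them, and converts the resulting Bellman error into the loss of the algorithm. The loss is then controlled by a projection in a reproducing kernel Hilbert space (RKHS) and a martingale inequality in that space. Altogether, the argument uses sixteen lemmas and a corollary.

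In this paper, we prove the theorem from three short lemmas. The simplification is threefold. First, we remove the value functions and all the lemmas about them. We compare trajectory laws directly, in a seminorm that the model's own update does not increase. The error that arises does not depend on the policy, and its boundedness is immediate. Second, we remove the RKHS. The loss depends on the data only through averages of bounded, unbiased vectors, so a scalar inequality suffices. Third, we sum the errors over iterations by a single telescoping sum, with no separate initial phase. As by-products, the lower-order term of the original bound disappears, and the bound extends from convex hulls of features to their linear spans.

\subsection{Related Work}

The model, the algorithm, and the theorem are due to \citet{cai2022}, whose proof is the only earlier one that we know. We keep its outer argument by optimism and two of its ideas: recovering the previous state from the previous observation, and counting visits feature by feature. The test on triples goes back to \citet{hsu2012} and \citet{jin2020}.

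Writing trajectory laws as products of observable operators is due to \citet{jaeger2000}. Propagating errors through such products, with emission operators cancelling against their inverses, is a known technique \citep{hsu2012,jin2020,liu2022a,wang2022,chen2022}. Our forward recursion is a one-step form of it, with the policy absorbed into a Markov operator. The union bound over sign vectors is the standard device for $\ell^1$ deviations \citep{weissman2003}. Our contribution is to show that these elementary tools give the full theorem.

Later work treats broader classes of partially observed problems by maximum likelihood or posterior sampling \citep{liu2022b,chen2022,zhong2022}, or through a density estimation oracle \citep{wang2022}. Those results concern other algorithms, and their bounds involve the complexity of the model class or of the oracle. They do not yield the theorem considered here.

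\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$ and $\la f,g\ra=\int fg$, and $\log$ is the natural logarithm. Densities are taken with respect to Lebesgue or counting measure, and identities between them hold almost everywhere. The linear span $\linspan(\cdot)$ of finitely many functions is closed under integration, and their convex hull $\conh(\cdot)$ is closed under averaging.

For an integral operator, $\|\cdot\|$ is the norm from $L^1$ to $L^1$. It equals the essential supremum, over the input variable, of the $L^1$-norm of the kernel, which justifies our uses of Fubini's theorem. A \emph{Markov operator} has a conditional density as its kernel, so its norm is one. We often apply an operator to one coordinate of a function and hold the others fixed. This does not increase its norm, and operators applied to different coordinates commute.

\section{Background}

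\subsection{POMDPs}

We use the setting of \citet{cai2022}. There are a state space $\cS$, an observation space $\cO$, a set $\cA$ of $A$ actions, a horizon $H$, and a known reward $r:\cO\times\cA\to[0,1]$. A policy $\pi\in\Pi$ maps each history $\tau_h=(o_1,\ldots,o_h)$ to an action. Under a model $\theta\in\Theta$, an episode follows
\[
s_1\sim\mu,\qquad o_h\sim\cE^\theta_h(\cdot\mid s_h),\qquad a_h=\pi(\tau_h),\qquad s_{h+1}\sim\cT^\theta_h(\cdot\mid s_h,a_h),
\]
and ends with $o_{H+1}$. The true model is $\theta^*\in\Theta$, abbreviated to $*$ in superscripts. As in the original paper, $\mu$, $\cT_1$, $\cE_1$, and $\cE_2$ are known, that is, shared by all models. Hence nothing needs to be learned when $H=1$, and we take $H\ge2$.

Let $J(\theta,\pi)=\EE_{\theta,\pi}[\sum_{h=1}^H r(o_h,a_h)]$, and let $\pi^*$ maximize $J(\theta^*,\cdot)$. A mixing policy $\pi\in\overline\Pi$ draws a member of $\Pi$ before the episode starts and then follows it. We write $\mu^\pi_h$ for the density of $s_h$ under $\theta^*$ and $\pi$.

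\subsection{Linear Function Approximations}

An action is \emph{forced} if it is taken whatever the history is.

\begin{assumption}[Linear Structure]\label{as:lin}
There are known probability densities $\psi=(\psi_1,\ldots,\psi_{\ds})$ on $\cS$ and $\phi=(\phi_1,\ldots,\phi_{\dob})$ on $\cO^3$ such that, under every model and mixing policy,
\begin{itemize}
\item[(a)] $\mu$ and all transition densities $\cT^\theta_h(\cdot\mid s,a)$ with $h\in[H-1]$ lie in $\conh(\psi)$,
\item[(b)] for $h\in[H]$ and forced $a_h$, the conditional density of $s_h$ given $o_{h+1}$ lies in $\conh(\psi)$,
\item[(c)] for $2\le h\le H$ and forced $a_{h-1},a_h$, the density of $(o_{h-1},o_h,o_{h+1})$ lies in $\conh(\phi)$.
\end{itemize}
\end{assumption}

Let $\mO^\theta_h:L^1(\cS)\to L^1(\cO)$ be the Markov operator with kernel $\cE^\theta_h$.

\begin{assumption}[Left Inverses]\label{as:inv}
For every $(h,\theta)\in[H]\times\Theta$, there is a known integral operator $\mZ^\theta_h:L^1(\cO)\to L^1(\cS)$ with $\|\mZ^\theta_h\|\le\gamma$ and $\mZ^\theta_h\mO^\theta_hf=f$ for all $f\in\linspan(\psi)$.
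\end{assumption}

Taking $f=\psi_1$ shows that $\gamma\ge1$. We refer to applying $\mZ^\theta_h$ as \emph{decoding}.

\section{Algorithm}

This section restates OP-TENET without changing it.

\subsection{Minimax Loss}

Define $\mB^\theta_{h,a}:L^1(\cO)\to L^1(\cO^2)$ by
\begin{equation}\label{eq:B}
(\mB^\theta_{h,a}f)(o_h,o_{h+1})=\int_{\cS^2}\cE^\theta_{h+1}(o_{h+1}\mid s')\,\cT^\theta_h(s'\mid s,a)\,\cE^\theta_h(o_h\mid s)\,(\mZ^\theta_hf)(s)\ud s\ud s'.
\end{equation}
This is $\mZ^\theta_h$ followed by a Markov operator, so $\|\mB^\theta_{h,a}\|\le\gamma$. On functions of several coordinates, $\mO^\theta_h$ always acts on $s_h$, while $\mZ^\theta_h$ and $\mB^\theta_{h,a}$ always act on $o_h$. For an integrable function $\rho$ of $(o_{h-1},o_h,o_{h+1})$, let
\[
\mV^\theta_{h,a}\rho=\mB^\theta_{h,a}\int_\cO\rho\ud o_{h+1},\qquad\text{so that}\quad\|\mV^\theta_{h,a}\|\le\gamma.
\]
The operator $\mF^\theta_{h,a}$ of \citet{cai2022} is the adjoint of $\mV^\theta_{h,a}$, that is, $\la\mF^\theta_{h,a}f,\rho\ra=\la f,\mV^\theta_{h,a}\rho\ra$ for $f\in L^\infty(\cO^3)$.

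The algorithm also uses a symmetric kernel $\cK$ on $\cO^3\times\cO^3$. For $i,j\in[\dob]$, set
\[
\kappa_i(x)=\la\cK(x,\cdot),\phi_i\ra,\qquad G_{ij}=\la\kappa_i,\phi_j\ra,\qquad
(\mS f)(x)=\sum_{i,j}[G^{-1}]_{ij}\,\kappa_i(x)\,\la f,\phi_j\ra.
\]

\begin{assumption}[Kernel Regularity]\label{as:ker}
It holds that $|\cK|\le1$ and $\alpha=\lambda_{\min}(G)>0$.
\end{assumption}

Note that $\alpha\le G_{11}\le1$. The original paper also takes $\cK$ to be a continuous reproducing kernel, which we do not need.

Let $\cI=\{2,\ldots,H\}\times\cA^2$. Given samples $X^1_{h,a,a'},\ldots,X^k_{h,a,a'}\in\cO^3$ for each index in $\cI$, the loss is
\[
L_k(\theta)=\max_{(h,a,a')\in\cI}\ \sup_{\|f\|_\infty\le1}\ \frac1k\sum_{t=1}^k\bigl(\mS\mF^\theta_{h,a'}f-\mS f\bigr)(X^t_{h,a,a'}).
\]

\subsection{Optimistic Planning}

Fix a confidence level $\beta>0$ and any $\pi_0\in\Pi$. Iteration $k\in[K]$ has two phases.

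\medskip\noindent\textbf{Exploration Phase:} For each $(h,a,a')\in\cI$, start a new episode, follow $\pi_{k-1}$ for $h-2$ actions, and force $a_{h-1}=a$ and $a_h=a'$. Record $X^k_{h,a,a'}=(o_{h-1},o_h,o_{h+1})$.

\medskip\noindent\textbf{Planning Phase:} Set $\Theta_k=\{\theta\in\Theta:L_k(\theta)\le\beta/\sqrt k\}$, and let $(\theta_k,\pi_k)$ maximize $J$ over $\Theta_k\times\Pi$.

\medskip
As in the original paper, the maximizers are taken to exist. If $\Theta_k$ is empty, any choice will do. We write $\rho^\pi_{h,a,a'}$ for the true density of the recorded triple when the exploration follows $\pi\in\overline\Pi$, and $\overline\pi_k$ for the uniform mixture of $\pi_0,\ldots,\pi_{k-1}$.

\section{Theory}

Section \ref{sec:thm} states the theorem, and Section \ref{sec:sketch} states the three lemmas behind it. Complete proofs are in Appendices \ref{app:thm} and \ref{app:lem}. The only result we import is the Azuma--Hoeffding inequality.

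\subsection{Sample Efficiency}\label{sec:thm}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:lin}, \ref{as:inv}, and \ref{as:ker} hold, let $\delta\in(0,1)$, and let
\begin{equation}\label{eq:beta}
\beta\ge \dob^{3/2}(\gamma+1)/\alpha\cdot\sqrt{2\log(2KHA^2/\delta)}.
\end{equation}
With probability at least $1-\delta$, the policies of OP-TENET satisfy
\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\bigl(J(\theta^*,\pi^*)-J(\theta^*,\pi_k)\bigr)\le\frac{2\ds\gamma^2\beta H^2A^2\log(K+1)}{\sqrt K}.
\end{equation}
\end{theorem}

The main theorem of \citet{cai2022} assumes \eqref{eq:beta} with $\sqrt{8\log(\cdot)}$ in place of $\sqrt{2\log(\cdot)}$, and bounds the same average by
\begin{equation}\label{eq:orig}
\frac{4\ds\gamma^2\beta H^2A^2\log K}{\sqrt K}+\frac{4\ds\gamma H^2}{K}.
\end{equation}
Theorem \ref{thm} implies this for every $K$. For $K\ge2$, we have $\log(K+1)\le2\log K$, so the first term of \eqref{eq:orig} suffices. For $K=1$, the average is at most $H$, so the second term suffices. Since an iteration uses $(H-1)A^2$ episodes, the sample complexity is $\mathrm{poly}(H,A,\ds,\dob,\gamma,1/\alpha)\cdot\widetilde O(1/\epsilon^2)$.

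\subsection{Proof Sketch}\label{sec:sketch}

For $2\le h\le H$, let $g_{h,s,a}=\mO^*_h\cT^*_{h-1}(\cdot\mid s,a)$ be the true density of $o_h$ given $s_{h-1}=s$ and $a_{h-1}=a$. With $\mD^\theta_{h,a}=\mB^\theta_{h,a}-\mB^*_{h,a}$, we define the one-step error and the population loss by
\[
e^\theta_h(s)=\sum_{a,a'\in\cA}\|\mD^\theta_{h,a'}\,g_{h,s,a}\|_1,\qquad
\ell(\theta,\pi)=\max_{(h,a,a')\in\cI}\|\mV^\theta_{h,a'}\rho^\pi_{h,a,a'}-\rho^\pi_{h,a,a'}\|_1.
\]
Since $\|\mD^\theta_{h,a}\|\le2\gamma$, we have $0\le e^\theta_h\le2\gamma A^2$.

The first lemma shows that one-step errors add up over an episode. Its factor $\gamma$ comes from decoding the newest observation.

\begin{lemma}[Forward Decoding]\label{lem:fwd}
For all $\theta\in\Theta$ and $\pi\in\Pi$,
\[
|J(\theta,\pi)-J(\theta^*,\pi)|\le\frac{\gamma H}{2}\sum_{h=2}^H\la\mu^\pi_{h-1},e^\theta_h\ra.
\]
\end{lemma}

The second lemma shows that triples reveal the one-step error. Its factor $\gamma$ comes from decoding the oldest observation of the triple.

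\begin{lemma}[Backward Decoding]\label{lem:bwd}
For all $\theta\in\Theta$, $\pi\in\overline\Pi$, and $2\le h\le H$,
\[
\ell(\theta^*,\pi)=0\qquad\text{and}\qquad\la\mu^\pi_{h-1},e^\theta_h\ra\le\gamma A^2\,\ell(\theta,\pi).
\]
\end{lemma}

The third lemma is the only probabilistic step.

\begin{lemma}[Loss Concentration]\label{lem:conc}
Under \eqref{eq:beta}, with probability at least $1-\delta$,
\[
|L_k(\theta)-\ell(\theta,\overline\pi_k)|\le\beta/\sqrt k\qquad\text{for all $k\in[K]$ and $\theta\in\Theta$.}
\]
\end{lemma}

By optimism and Lemma \ref{lem:fwd}, the suboptimality of $\pi_k$ is controlled by the error of $\theta_k$ under $\pi_k$. By Lemmas \ref{lem:bwd} and \ref{lem:conc}, the error of $\theta_k$ is small under the earlier policies. All state distributions are mixtures of $\ds$ fixed densities, so passing from the earlier policies to $\pi_k$ costs a total factor of $\ds\log(K+1)$.

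\begin{thebibliography}{99}

\bibitem[Cai et~al.(2022)]{cai2022}
Cai, Q., Yang, Z. and Wang, Z. (2022).
Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency.
In \textit{International Conference on Machine Learning}, PMLR \textbf{162} 2485--2522. arXiv:2204.09787.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006}
Cesa-Bianchi, N. and Lugosi, G. (2006).
\textit{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Chen et~al.(2022)]{chen2022}
Chen, F., Bai, Y. and Mei, S. (2022).
Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

\bibitem[Hsu et~al.(2012)]{hsu2012}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012).
A spectral algorithm for learning hidden Markov models.
\textit{Journal of Computer and System Sciences}, \textbf{78} 1460--1480.

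\bibitem[Jaeger(2000)]{jaeger2000}
Jaeger, H. (2000).
Observable operator models for discrete stochastic time series.
\textit{Neural Computation}, \textbf{12} 1371--1398.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin, C., Kakade, S.~M., Krishnamurthy, A. and Liu, Q. (2020).
Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls2020}
Lattimore, T. and Szepesv\'ari, C. (2020).
\textit{Bandit Algorithms}. Cambridge University Press.

\bibitem[Liu et~al.(2022a)]{liu2022a}
Liu, Q., Chung, A., Szepesv\'ari, C. and Jin, C. (2022a).
When is partially observable reinforcement learning not scary?
In \textit{Conference on Learning Theory}. arXiv:2204.08967.

\bibitem[Liu et~al.(2022b)]{liu2022b}
Liu, Q., Netrapalli, P., Szepesv\'ari, C. and Jin, C. (2022b).
Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.

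\bibitem[Wang et~al.(2022)]{wang2022}
Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2022).
Embed to control partially observed systems: Representation learning with provable sample efficiency. arXiv:2205.13476.

\bibitem[Weissman et~al.(2003)]{weissman2003}
Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S. and Weinberger, M.~J. (2003).
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Laboratories.

\bibitem[Zhong et~al.(2022)]{zhong2022}
Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022).
GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:thm}

\begin{proof}
We work on the event of Lemma \ref{lem:conc}. Since $\ell(\theta^*,\overline\pi_k)=0$, we have $\theta^*\in\Theta_k$, and so $J(\theta^*,\pi^*)\le J(\theta_k,\pi_k)$. By Lemma \ref{lem:fwd},
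\begin{equation}\label{eq:opt}
\sum_{k=1}^K\bigl(J(\theta^*,\pi^*)-J(\theta^*,\pi_k)\bigr)\le\frac{\gamma H}2\sum_{h=2}^H\sum_{k=1}^K\la\mu^{\pi_k}_{h-1},e^{\theta_k}_h\ra.
\end{equation}
Since $\theta_k\in\Theta_k$, we also have $\ell(\theta_k,\overline\pi_k)\le2\beta/\sqrt k$. By Lemma \ref{lem:bwd},
\begin{equation}\label{eq:past}
\sum_{j=0}^{k-1}\la\mu^{\pi_j}_{h-1},e^{\theta_k}_h\ra=k\,\la\mu^{\overline\pi_k}_{h-1},e^{\theta_k}_h\ra\le2\gamma\beta A^2\sqrt k.
\end{equation}

Fix $h$. The density $\mu^{\pi_k}_{h-1}$ is either $\mu$ or an average of transition densities. By Assumption \ref{as:lin}(a), it equals $\sum_ic^k_i\psi_i$ with $c^k_i\in[0,1]$. Set
\[
b^k_i=\la\psi_i,e^{\theta_k}_h\ra\in[0,2\gamma A^2],\qquad n^k_i=1+c^1_i+\cdots+c^k_i,\qquad n^0_i=1.
\]
Condition \eqref{eq:beta} gives $\beta\ge2$, because $\gamma\ge1\ge\alpha$. All terms are nonnegative, so \eqref{eq:past} yields
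\[
b^k_in^k_i=b^k_i(1+c^k_i)+\sum_{j=1}^{k-1}b^k_ic^j_i\le4\gamma A^2+2\gamma\beta A^2\sqrt k\le4\gamma\beta A^2\sqrt K.
\]
Moreover, $c^k_i/n^k_i=1-n^{k-1}_i/n^k_i\le\log(n^k_i/n^{k-1}_i)$ and $n^K_i\le K+1$. Hence
\[
\sum_{k=1}^K\la\mu^{\pi_k}_{h-1},e^{\theta_k}_h\ra=\sum_{i=1}^{\ds}\sum_{k=1}^Kb^k_in^k_i\cdot\frac{c^k_i}{n^k_i}\le4\gamma\beta A^2\sqrt K\cdot\ds\log(K+1).
\]
Substituting this into \eqref{eq:opt} and dividing by $K$ gives \eqref{eq:main}.
\end{proof}

\section{Proofs for Section \ref{sec:sketch}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:fwd}}

\begin{proof}
Fix $\pi$. Under a model $\theta$, let $p^\theta_h$ be the density of $\tau_h$ and $q^\theta_h$ the density of $(\tau_{h-1},s_h)$. Then $p^\theta_h=\mO^\theta_hq^\theta_h$ and $q^\theta_{h+1}=\mM^\theta_hq^\theta_h$, where
\[
(\mM^\theta_hf)(\tau_h,s')=\int_\cS\cT^\theta_h\bigl(s'\mid s,\pi(\tau_h)\bigr)\,\cE^\theta_h(o_h\mid s)\,f(\tau_{h-1},s)\ud s.
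\]
For each fixed $\tau_{h-1}$ this is a Markov operator, so $\|\mM^\theta_h\|\le1$. For $h<H$ and any integrable $f$, the function $(\mM^\theta_hf)(\tau_h,\cdot)$ is an integral of transition densities and thus lies in $\linspan(\psi)$. Therefore
\begin{equation}\label{eq:cancel}
\mZ^\theta_{h+1}\mO^\theta_{h+1}\mM^\theta_h=\mM^\theta_h\qquad(1\le h<H).
\end{equation}
In particular, for $2\le h\le H$ we have $\mZ^\theta_hp^\theta_h=q^\theta_h$, and hence $p^\theta_{h+1}=\mO^\theta_{h+1}\mM^\theta_h\mZ^\theta_hp^\theta_h$. By \eqref{eq:B}, the operator in this recursion is $\mB^\theta_{h,a}$, with $a=\pi(\tau_h)$ when the output is evaluated at $\tau_{h+1}$.

Let $\Delta_h=p^\theta_h-p^*_h$. Subtracting the recursions for $\theta$ and $\theta^*$ gives
\[
\Delta_{h+1}=\mO^\theta_{h+1}\mM^\theta_h\mZ^\theta_h\Delta_h+R_h,\qquad
R_h(\tau_{h+1})=\bigl(\mD^\theta_{h,\pi(\tau_h)}\,p^*_h\bigr)(\tau_{h+1}).
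\]
For $2\le h<H$, apply $\mZ^\theta_{h+1}$ and use \eqref{eq:cancel}. For $h=H$, take norms directly. We obtain
\[
\|\mZ^\theta_{h+1}\Delta_{h+1}\|_1\le\|\mZ^\theta_h\Delta_h\|_1+\gamma\|R_h\|_1,\qquad
\|\Delta_{H+1}\|_1\le\|\mZ^\theta_H\Delta_H\|_1+\|R_H\|_1.
\]
All models share $\mu,\cT_1,\cE_1,\cE_2$, so $\Delta_2=0$. Since $\gamma\ge1$, summing gives $\|\Delta_{H+1}\|_1\le\gamma\sum_{h=2}^H\|R_h\|_1$.

To bound $R_h$, let $m$ be the true density of $(\tau_{h-1},s_{h-1})$, so that
\[
p^*_h(\tau_{h-1},\cdot)=\int_\cS m(\tau_{h-1},s)\,g_{h,s,\pi(\tau_{h-1})}\ud s.
\]
By the triangle inequality,
\[
\|R_h\|_1\le\sum_{a'\in\cA}\|\mD^\theta_{h,a'}p^*_h\|_1
\le\EE_{\theta^*,\pi}\sum_{a'\in\cA}\|\mD^\theta_{h,a'}\,g_{h,s_{h-1},a_{h-1}}\|_1
\le\la\mu^\pi_{h-1},e^\theta_h\ra.
\]
Finally, the total reward is a function of $\tau_{H+1}$ with values in $[0,H]$, and $\int\Delta_{H+1}=0$. Hence $|J(\theta,\pi)-J(\theta^*,\pi)|\le(H/2)\|\Delta_{H+1}\|_1$, which proves the lemma.
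\end{proof}

\subsection{Proof of Lemma \ref{lem:bwd}}

\begin{proof}
Fix $(h,a,a')\in\cI$. Run $\pi$ in the true model with $a_{h-1}=a$ and $a_h=a'$ forced, and write $\rho=\rho^\pi_{h,a,a'}$. Let $u$, $v$, and $y$ be the densities of $(s_{h-1},o_h)$, $(o_{h-1},o_h)$, and $(o_{h-1},s_h)$, respectively. Because $a_{h-1}$ is forced,
\[
u(s,\cdot)=\mu^\pi_{h-1}(s)\,g_{h,s,a},\qquad v=\mO^*_{h-1}u=\mO^*_hy.
\]
As functions of their state coordinates, $y$ and $u$ lie in $\linspan(\psi)$, by parts (a) and (b) of Assumption \ref{as:lin}, respectively. So either coordinate of $v$ can be decoded:
\[
\mZ^*_hv=y,\qquad\mZ^*_{h-1}v=u.
\]
The first identity and \eqref{eq:B} give $\mB^*_{h,a'}v=\rho$. Since $v=\int\rho\ud o_{h+1}$, it follows that $\mV^\theta_{h,a'}\rho-\rho=\mD^\theta_{h,a'}v$. This vanishes at $\theta=\theta^*$, so $\ell(\theta^*,\pi)=0$.

The operators $\mZ^*_{h-1}$ and $\mD^\theta_{h,a'}$ act on different coordinates of $v$, so they commute. The second identity therefore gives
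\[
\int_\cS\mu^\pi_{h-1}(s)\,\|\mD^\theta_{h,a'}g_{h,s,a}\|_1\ud s
=\|\mD^\theta_{h,a'}u\|_1=\|\mZ^*_{h-1}\mD^\theta_{h,a'}v\|_1\le\gamma\,\ell(\theta,\pi).
\]
Summing over $a$ and $a'$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
Fix $k\in[K]$ and $(h,a,a')\in\cI$, and omit the latter indices. Let $w(x)=G^{-1}\kappa(x)$ and $\widehat\rho=k^{-1}\sum_{t=1}^k\phi^\top w(X^t)$. By the definition of $\mS$, we have $k^{-1}\sum_t(\mS f)(X^t)=\la f,\widehat\rho\ra$ for every $f\in L^\infty(\cO^3)$. The term of $L_k(\theta)$ with these indices is therefore
\[
\sup_{\|f\|_\infty\le1}\la\mF^\theta f-f,\widehat\rho\ra=\|\mV^\theta\widehat\rho-\widehat\rho\|_1.
\]
For every $\theta$, this differs from the corresponding term of $\ell(\theta,\overline\pi_k)$ by at most $(\gamma+1)\|\widehat\rho-\rho^{\overline\pi_k}\|_1$.

Given the first $t-1$ iterations, $X^t$ has density $\rho^{\pi_{t-1}}$. By Assumption \ref{as:lin}(c), this density is $\phi^\top z_t$ for some vector $z_t$. The conditional mean of $w(X^t)$ is then $G^{-1}Gz_t=z_t$. Since each $\phi_i$ is a probability density,
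\[
\|\widehat\rho-\rho^{\overline\pi_k}\|_1\le\Bigl\|\frac1k\sum_{t=1}^k\bigl(w(X^t)-z_t\bigr)\Bigr\|_1
=\max_{\sigma\in\{\pm1\}^{\dob}}\frac1k\sum_{t=1}^k\sigma^\top\bigl(w(X^t)-z_t\bigr).
\]
Here $|\sigma^\top w(x)|\le\|\sigma\|_2\|\kappa(x)\|_2/\alpha\le\dob/\alpha$. Let $\iota=\log(2KHA^2/\delta)$, and apply Lemma \ref{lem:azuma} with $\lambda=\dob\iota$ to each $\sigma$. We get
\[
\|\widehat\rho-\rho^{\overline\pi_k}\|_1\le\frac{\dob}{\alpha}\sqrt{\frac{2\dob\iota}{k}}\le\frac{\beta}{(\gamma+1)\sqrt k},
\]
except with probability at most $(2e^{-\iota})^{\dob}\le\delta/(KHA^2)$. A union bound over $k$ and $\cI$ proves the lemma.
\end{proof}

\section{Auxiliary Results}

\subsection{Concentration Inequality}

The following form of the Azuma--Hoeffding inequality is Lemma A.7 of \citet{cbl2006}, applied to increments whose conditional range has length $2M$.

\begin{lemma}\label{lem:azuma}
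Let $Y_1,\ldots,Y_k$ be real random variables adapted to a filtration $(\mathcal F_t)$, with $|Y_t|\le M$. For any $\lambda>0$, with probability at least $1-e^{-\lambda}$,
\[
\frac1k\sum_{t=1}^k\bigl(Y_t-\EE[Y_t\mid\mathcal F_{t-1}]\bigr)\le M\sqrt{2\lambda/k}.
\]
\end{lemma}

\subsection{From Convex Hulls to Linear Spans}

This extension is not needed for Theorem \ref{thm}. The three lemmas use only linear spans, and convexity enters only in the last paragraph of Appendix \ref{app:thm}. That paragraph can be replaced by a volume argument modeled on the elliptical potential lemma \citep[see][]{ls2020}. Other $\ell^1$ versions of that lemma appear in \citet{liu2022a,liu2022b}.

\begin{proposition}
If $\conh$ is replaced by $\linspan$ throughout Assumption \ref{as:lin}, then Theorem \ref{thm} holds with the bound \eqref{eq:orig} on the right-hand side of \eqref{eq:main}.
\end{proposition}

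\begin{proof}
Inequalities \eqref{eq:opt} and \eqref{eq:past} still hold, and we may take $K\ge2$. Fix $h$ and let $x_k=\mu^{\pi_k}_{h-1}$. We work in the span of $x_1,\ldots,x_K$, whose dimension is at most $\ds$. Define symmetric convex bodies and numbers $t_k\in(0,1]$ by
\[
C_0=\conh(\pm x_1,\ldots,\pm x_K),\quad C_k=C_{k-1}+[-x_k,x_k],\quad t_k=\min\{t>0:x_k\in tC_{k-1}\}.
\]
Measure lengths parallel to $x_k$ in units of $x_k$. By symmetry and convexity, every chord of $C_{k-1}$ in this direction has length at most $2/t_k$. Passing to $C_k$ lengthens each such chord by $2$, so the volume grows by a factor of at least $1+t_k\ge2^{t_k}$. Since $C_K\subset(K+1)C_0$, we get $\sum_kt_k\le\ds\log_2(K+1)$.

By \eqref{eq:past}, the functional $\la\cdot,e^{\theta_k}_h\ra$ is at most $2\gamma A^2+2\gamma\beta A^2\sqrt k\le3\gamma\beta A^2\sqrt K$ on $C_{k-1}$. Hence
\[
\sum_{k=1}^K\la x_k,e^{\theta_k}_h\ra\le3\gamma\beta A^2\sqrt K\sum_{k=1}^Kt_k\le8\ds\gamma\beta A^2\sqrt K\log K,
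\]
where we used $3\log_2(K+1)\le8\log K$ for $K\ge2$. Substituting into \eqref{eq:opt} and dividing by $K$ gives \eqref{eq:orig}.
\end{proof}

\end{document}
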